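# A Polynomial-Time Approximation Scheme for Stochastic Knapsack with Performance-Dependent Item Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the adaptive selection of independent items whose costs and rewards are random and arbitrarily correlated within each item. Rewards are additive, selected items cannot be cancelled, and the distributions are given explicitly. This is the correlated stochastic knapsack problem, for which the best published approximation ratio is essentially 1/2. For every fixed ε > 0, we give a randomized polynomial-time policy whose expected reward is at least 1 − ε times that of the best adaptive policy. The budget is not enlarged, and all numbers may be encoded in binary. The result holds whether or not a policy may risk exceeding the budget.

## 1 Introduction

Fukunaga et al. (2019) introduced a stochastic submodular maximization problem in which the cost of an item depends on how well the item performs. For example, a batch of data sent to a labeler is both more useful and more expensive when more of it gets labeled. They obtained the ratio $(1-e^{-1/4})/2$ in pseudo-polynomial time under two assumptions: better performance costs more, and an item that might overflow the budget cannot be selected. They asked whether these assumptions are needed.

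A more basic question is whether the dependence between cost and performance must cost a constant factor at all. For submodular objectives, a constant loss is unavoidable even with unit costs. The question is therefore one about additive objectives, and there it has been open since the work of Gupta et al. (2011). We show that no constant loss is necessary.

The difficulty is that correlation creates deadlines, because the expected reward of an item falls as the budget is consumed. A good policy may have to adapt at many different scales of cost, and one item may be useful at several of them. Decision trees with a constant number of item blocks, which underlie the known schemes with an enlarged budget, are not suited to this situation.

We instead show how to improve any given ratio $\alpha\le 1-\varepsilon$ by an amount that depends only on ε. A *stitching phase* concatenates policies for windows of time. A *refinement phase* beats the ratio α in windows where the benchmark has some coarse structure. We prove that there is always enough coarse structure to pay for the stitching.

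Our contributions are as follows.

- We give a polynomial-time approximation scheme for correlated stochastic knapsack without cancellation and with an exact budget.
- The scheme covers the problem of Fukunaga et al. with an additive objective, with or without their two assumptions.
- More generally, it covers adaptive single-machine scheduling with independent random durations and rewards that are nonincreasing step functions of the start times.

The exponent of the running time grows extremely fast with 1/ε, so the result is purely theoretical.

Section 2 discusses earlier work. Section 3 defines the problem and outlines the proof. Sections 4 and 5 present the two phases, and Section 6 concludes.

## 2 Related Work

Dean, Goemans, and Vondrák (2008) introduced adaptive stochastic knapsack with deterministic rewards, and Bhalgat (2011) obtained the ratio 1/2 − ε. For correlated rewards, Gupta et al. (2011) obtained 1/8 and Ma (2018) obtained 1/2 − ε, both in pseudo-polynomial time. Barak and Talgam-Cohen (2026) report no ratio above 1/2 even for deterministic rewards. For submodular objectives, Yang et al. (2022) improved the ratio of Fukunaga et al. to $(1-e^{-1/2})/2$ and removed the overflow assumption.

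With a budget enlarged by the factor 1 + ε, approximation schemes were given by Bhalgat, Goel, and Khanna (2011), by Li and Yuan (2013), who allow correlation, and by Fu, Li, and Xu (2018). The deterministic case of our scheduling problem is the generalized incremental knapsack problem of Faenza, Segev, and Zhang (2020).

We borrow several ideas. Blocks of items and the replacement of small sizes by rare jumps come from the schemes just mentioned. Simulated items appear in Yang et al. Our short steps are a stochastic form of the local-ratio method (Bar-Noy et al. 2001). We also use shifting (Hochbaum and Maass 1985), geometric grouping (Karmarkar and Karp 1982), convex decomposition with an approximate oracle (Carr and Vempala 2002), and sparse sampling (Kearns, Mansour, and Ng 2002).

## 3 Setting

There are $n$ items with independent sizes $S_i\ge0$ of finite support. Item $i$ has a reward function $r_i(t)=\sum_k a_{ik}\mathbb 1[t\le d_{ik}]$ with $a_{ik}\ge0$. We call the $d_{ik}$ deadlines. All data are explicitly listed rationals.

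A policy starts at time 0 and uses each item at most once. Using $i$ at time $t$ earns $r_i(t)$, reveals $S_i$, and advances time by $S_i$. Let $V$ be the optimal expected reward.

Correlated stochastic knapsack with budget $C$ and random rewards $R_i$ is the case $r_i(t)=\mathbb E[R_i\mathbb 1[t+S_i\le C]]$. If overflow may not be risked, take $r_i(t)=\mathbb E[R_i]\,\mathbb 1[t+\max S_i\le C]$.

**Theorem 1.** *For every fixed ε > 0, there is a randomized polynomial-time policy with expected reward at least $(1-\varepsilon)V$.*

**Conventions.** A policy may *idle*. It may also *simulate* an item by sampling a size and idling that long. Idling can be done on an imaginary clock, so neither option changes $V$. A *benchmark* is a randomized policy with a finite decision tree and rational idle times, all of whose uses earn a positive reward. For a use $u$, we write $t_u,r_u,S_u$ for its time, reward and size, and $I_u$ for the total idle time before it.

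We may assume that every benchmark begins by idling for 4 units. To see this, make the data integral, multiply sizes by 8, replace each deadline $d$ by $8d+7$, and map each benchmark time $t$ to $8t+4$.

No run earns more than $nV$. Hence sampling estimates the value of a policy within $\eta V$, for any constant η, with exponentially small failure probability. We absorb these failures in the error terms.

For $y>0$, let $q_i(y)=\mathbb E\min\{1,S_i/y\}$, and write $q_u$ for the function of the item of $u$. Then $q_i(y')\le\max\{1,y/y'\}\,q_i(y)$. Moreover, every policy satisfies

$$\mathbb E\sum_{u:\,t_u\le t}q_u(y)\le 1+t/y. \tag{1}$$

**Scores.** Fix a small ε and put $K=\lceil\varepsilon^{-3}\rceil$. For $B\ge1$, define

$$J_u=\sum_{v\text{ before }u}\min\Big\{1,\frac{S_v}{BI_u}\Big\},\qquad \omega_u=1-\frac{J_u}{2K}.$$

A benchmark π is *$B$-admissible* if $J_u\le K$ always holds. Its *score* is $\mathrm{sc}(\pi)=\mathbb E\sum_u\omega_ur_u$. Replacing uses by simulations can only decrease the remaining $J_u$.

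**Lemma 1.** *Some 1-admissible benchmark has score at least $(1-6\varepsilon)V$.*

*Proof.* Follow an optimal policy, but simulate each item independently with probability ε. Fix the sequence of items and sizes, and fix a position in it. If at most $\varepsilon^{-2}$ earlier sizes are positive, then $J\le\varepsilon^{-2}$ there. Otherwise choose σ with $\sum\min\{1,S_v/\sigma\}=\varepsilon^{-2}$, summing over the earlier sizes. By Chebyshev's inequality, the idle time is at least σ with probability at least $1-4\varepsilon$, and then $J\le\varepsilon^{-2}$. Finally, simulate every use with $J>\varepsilon^{-2}$ as well. □

Call α *attainable* if, for every constant $B$, some polynomial-time policy earns at least $\alpha\,\mathrm{sc}(\pi)$ on every instance, for every $B$-admissible π. Lemma 3 gives a policy earning $\alpha_0V$, where $\alpha_0=1/27$. Theorem 1 therefore follows from Lemma 1 and constantly many applications of the next theorem, after rescaling ε.

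**Theorem 2.** *There is $\gamma=\gamma(\varepsilon)>0$ such that, if $\alpha\in[\alpha_0,1-\varepsilon]$ is attainable, then so is $\alpha+\gamma$.*

The refinement phase supplies the gain. Let $Y$ be a set of at most $N$ positive times. A use $u$ is *$(Y,N)$-coarse* if some $y\in Y$ with $y\le t_u$ satisfies

$$t_u\le Ny\quad\text{or}\quad q_u(y)V\le Nr_u .$$

Let $Z$ be the expected reward of the coarse uses of π.

A *gap* of a run is a maximal open time interval in which no use starts. Its *mass* is the expected reward that π earns in that interval, over all runs. Let $P$ be the expected total mass of the gaps whose mass is at least $V/N$.

**Theorem 3.** *There is $\gamma_1=\gamma_1(\varepsilon)\in(0,\varepsilon)$ with the following property. If $\alpha\in[\alpha_0,1-\varepsilon]$ is attainable, then for all constants $B,N,\eta$, some polynomial-time policy earns at least*

$$\alpha\,\mathrm{sc}(\pi)+\gamma_1(Z+P)-\eta V$$

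*for every $B$-admissible π and every $Y$ with $|Y|\le N$.*

It is essential that $\gamma_1$ does not depend on $B$, $N$ or η.

## 4 Stitching Phase

This section derives Theorem 2 from Theorem 3.

### 4.1 Proposed Algorithm

Fix a small constant δ. Put $T_j=2^j$ and $T'_j=\frac32T_j$. Let $j^*$ be the least $j$ for which $T_j$ exceeds all deadlines. The policy is in *state* $j$ only when the time is at most $T_j$.

For $j=j^*-1,\dots,0$, we compute a value $U_j$ and item prices $\lambda_{ij}$. These vanish for $j\ge j^*$. Define

$$\mu_j=U_j-U_{j+1},\qquad \psi_{ij}=\delta\sum_{y\ge j}\mu_yq_i(T_y),\qquad c_i^b(t)=\sum_{y\ge b}\mu_y\Pr[t+S_i>T_y].$$

The *net reward* of $i$ in a step that aims at state $b$ is

$$n_i^b(t)=r_i(t)-c_i^b(t)-\lambda_{ib}-\psi_{ib}.$$

It is nonincreasing in $t$.

A *list* at state $j$ is built from numbers $e_i$ and an initial value $G\ge0$. For $i=1,\dots,n$, compute $g_i=e_i-q_i(T_j/2)G$. If $i$ is accepted, put it at the front of the list and add $g_i$ to $G$. To execute the list, use its unused items in order, and abort the step as soon as their total size exceeds $T_j/2$.

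**Short step.** Take $b=j+1$, $e_i=n_i^b(T'_j)$, and initially $G=0$. Accept $i$ if $g_i>\delta\lambda_{ib}$. Set $\lambda_{ij}=\lambda_{ib}+g_i$ for accepted items and $\lambda_{ij}=\lambda_{ib}$ for the others.

**Window step.** The parameters are $b>j$ and powers of two $s,\theta\in[V/\mathrm{poly},V\cdot\mathrm{poly}]$. Let $e_i=\lambda_{ij}-\lambda_{ib}$ if this is at least $\theta q_i(T_j)$, and let $e_i=0$ otherwise. Put

$$\mathrm{cap}_i=\delta\Big(s\,q_i(T_j)+\sum_{j<y<b}\mu_yq_i(T_y)\Big),$$

except that $\mathrm{cap}_i=\infty$ if $j=0$.

The *subinstance* starts at time $T'_j$. Its rewards are $\min\{\mathrm{cap}_i,(n_i^b(t)-e_i)^+\}$ for $t\le T_b$, and zero later. Apply Theorem 3 and Lemma 3 to it and take the better policy. Let $A$ be an underestimate of its value within a factor $1-\eta$. Build a list from $G=A$, accepting $i$ if $g_i>0$.

The step executes the list and, unless aborted, the policy for the subinstance. Items that are already used or have zero reward there are simulated. The step is *allowed* if the final $G$ satisfies $U_b+G\ge U_{j+1}+s$.

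Let $U_j$ be the largest $U_b+G$ over the short step and the allowed window steps. In state $j$, the policy executes a maximizing step. It then moves to the least state $j'\ge b$ such that its last real use has ended by $T_{j'}$.

**Lemma 2.** *This policy earns at least $U_0$.*

*Proof.* We show by backward induction that, from state $j$ with used set $H$, it earns at least $U_j-\sum_{i\in H}(\lambda_{ij}+\psi_{ij})$. Only the last use of a step can end after $T_b$. Hence the value is at least

$$U_b-\sum_{i\in H}(\lambda_{ib}+\psi_{ib})+\mathbb E[\text{net reward of the step}].$$

A listed item earns net reward at least $e_i$. For a window step, this follows by considering the least state in $[j,b)$ whose short step accepted the item. If the subinstance calls the same item later, the net reward already earned covers that call too, because $e_i$ was subtracted.

Let $f(y)=(1-2y/T_j)^+$. Suppose that the part of the step after item $i$ is worth at least $G'f(y)$ when the list has consumed time $y$. Here $G'$ is at most the value that $G$ had when $i$ was accepted. Including $i$ gives at least

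$$e_i+G'\big(f(y)-q_i(T_j/2)\big)\ge(g_i+G')f(y).$$

By induction along the list, the step earns net reward at least $G$, less $g_i$ for each listed $i\in H$, and less $\mathrm{cap}_i$ for each $i\in H$ in a window step. Now use $g_i\le\lambda_{ij}-\lambda_{ib}$ and, for $j>0$, $\mathrm{cap}_i\le\psi_{ij}-\psi_{ib}$. For $j=0$, the set $H$ is empty. □

A use has *scale* $j$ if $T_{j+1}\le t_u<T_{j+2}$.

**Lemma 3.** *We have $\sum_i(\lambda_{ij}-\lambda_{i,j+1})\le\mu_j$. If a use $u$ of item $i$ has scale at least $a$, and $b>a$, then*

$$r_u\le(1+\delta)\lambda_{ia}+\psi_{ib}+c_i^b(t_u)+5\sum_{a\le y<b}\mu_yq_i(T_y). \tag{2}$$

*With short steps only, $U_0\ge V/27$.*

*Proof.* The first sum is the final $G$ of the short step. The acceptance rule gives

$$r_u\le(1+\delta)\lambda_{ia}+\psi_{i,a+1}+c_i^{a+1}(T'_a)+2q_i(T_a)\mu_a.$$

Then (2) follows from $\Pr[T'_a+S_i>T_y]\le4q_i(T_y)$ for $y>a$. Finally, sum (2) over the uses of an optimal policy, with $a$ the scale of the use and $b=j^*$. By (1), this gives $V\le2U_0+25U_0$. □

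For every window step on $W=[a,b)$, allowed or not, the construction gives

$$\mu(W)+s\ge G\ge A+(1-2G/\theta)\sum_ie_i. \tag{3}$$

### 4.2 Choice of Windows

Fix a $B$-admissible π. Let $\nu_j$ be its expected reward at scale $j$, and let $|\nu|$ be the total. We may assume $|\nu|\ge\alpha_0V$, since otherwise Lemma 3 suffices.

Choose δ to be a small multiple of $\gamma_1$ with $1/\delta$ integral. Put $R=\delta^{-7}$ and $\kappa=\delta R^{-1/\delta^4}$. Then choose η sufficiently small in terms of δ, and put $k=\lceil\log_2(1/\eta)\rceil$. In this section, $O(\cdot)$ hides absolute constants. *Negligible* means at most $\eta V$ times a function of δ.

Lay the scales consecutively on a line, giving scale $j$ length $\nu_j$. The position of a scale, and of its uses, is its left endpoint. The *reach* of a use is the set of scales

$$\{y:\ t_u\le T_{y-k}<t_u+S_u\}.$$

The reaches in one run are disjoint intervals.

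An interval of scales is *narrow* if it has at most $2k$ scales. It is *heavy* if it is narrow, or if it lies within one reach with probability at least $\delta^4$. Define the κ-Lipschitz function

$$\rho(x)=\max\Big\{\eta V/j^*,\ \max_{H\text{ heavy}}\big(\nu(H)-\kappa\,\mathrm{dist}(x,H)\big)\Big\}.$$

A reach is *long* if its ν-mass is at least ηρ at one of its points. Let $P^*$ be the expected total mass of the long reaches.

For a use $u$, let $Q_u(z)=q_u(T_y)$, where $y$ is the scale at distance $z$ before $u$, or $y=0$ if there is none. Put $z_u=\sup\{z:zQ_u(z)\le r_u\}$. Since $Q_u$ is nondecreasing,

$$Q_u(z)\le r_u/z_u\ \text{ for }z<z_u,\qquad Q_u(z)\ge r_u/z_u\ \text{ for }z>z_u. \tag{4}$$

Call $u$ *visible* if $z_u\ge\eta^2\rho$, or if it lies in a narrow interval of mass at least $\eta^2\rho$. Here ρ is evaluated at $u$. Let $Z^*$ be the expected reward of the visible uses.

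**Lemma 4.** $Z^*+P^*=\Omega(\delta^4\kappa V)$.

*Proof.* Except on a set of length $\eta V$, the value $\rho(x)$ is attained by a heavy $H$. Then $x$ is within $\nu(H)/\kappa$ of $H$, and $\rho\le2\nu(H)$ throughout $H$. The Vitali covering lemma gives disjoint such intervals of total mass $\Omega(\kappa V)$. A narrow one contributes $\nu(H)$ to $Z^*$. Any other contributes at least $\delta^4\nu(H)$ to $P^*$. □

**The partition.** Choose $h$ uniformly from $\{1,\dots,\delta^{-4}\}$, and put $L(x)=R^h\rho(x)$. This function is δ-Lipschitz. To *draw a cut from* scale $a$, take $b=j^*$ if less than $4L(a)$ mass remains. Otherwise, let $b$ be the scale containing a uniform point at distance between $L(a)$ and $2L(a)$ after $a$.

Draw a cut $b$ from 0. The part $[0,b)$ is *rich* if $\mu[0,b)\ge\nu[0,b)/\delta$, and otherwise it is the first window. After each cut $a_0<j^*$, proceed as follows.

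1. Let $a_1\le j^*$ be largest with $\mu[a_0,a_1)\ge\nu[a_0,a_1)/\delta$. The part $[a_0,a_1)$ is rich. Put $L=L(a_1)$. If less than $L$ mass remains, add all remaining scales to the rich part and stop. This at most triples its ν-mass.
2. Draw a cut $b$ from $a_1$. Let $F=[a_1,a_2)$ be shortest with $\nu(F)\ge\delta L$.
3. If $\mu(F)\ge\delta^2L$, the next window is $[a_1,b)$. Otherwise $F$ is a *skipped* part and the window is $[a_2,b)$.

Rounding up to powers of two, take $\theta=L/\delta^2$. Take $s=\delta^2L$ after a skipped part, and $s=\eta L$ otherwise. The first window uses $L=L(0)$.

By the maximality of $a_1$,

$$\mu[a_1,y)\le\nu[a_1,y)/\delta\quad\text{for all }y\ge a_1. \tag{5}$$

Thus every window has $\mu(W)=O(L/\delta)$, and its subinstance has optimum $V_W=O(A_W)=O(L/\delta)$. A window other than the first is *regular* if $F$ was not skipped and $\nu[a_0,a_1)<\delta L$. Given $h$, a scale $y$ is a cut with probability $O(\nu_y/L(y))$.

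**Kept uses.** Consider a window or skipped part that ends at $b<j^*$. Let $j$ be least such that $[j,b]$ is heavy or has mass at most $\eta\rho(b)$. The *tail* of the part is $[j-2k,b)$. It has mass $O(\rho)$.

We drop all uses in tails and rich parts, and keep the other uses in skipped parts. Outside the tail of a window $[a,b)$, we keep a use if it is *fresh*, meaning $r_u\le\mathrm{cap}_i$, or if $q_u(T_a)\le\delta^3r_u/L$. We drop the rest.

Let $\bar p_y$ be the probability that scale $y$ lies in the reach of a kept use from an earlier part. By the definition of tails, such a reach is long and

$$\bar p_y\le\delta^4. \tag{6}$$

The expected sum of $q_u(T_y)$ over the kept uses from earlier parts is at most $\bar p_y+\eta$.

For a kept fresh use, let $n_u$ be its reward in the subinstance. For other uses, put $n_u=0$. Let $p_W$ be the probability that a kept use from an earlier part ends after $T_b$, where $W=[a,b)$. In that event we say that $W$ is *passed*.

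Let Δ be the expected dropped reward, and let $X=\mathbb E\sum_{u\text{ kept}}(r_u-n_u)$. Define

$$\Gamma=\sum_{y\text{ in no window}}\mu_y+\sum_W\big(\mu(W)+s_W-(1-p_W)A_W\big),\qquad \Xi=\Gamma+X+Z^*+P^*.$$

Every term of Γ is nonnegative by (3). From now on, all quantities are also averaged over the partition.

### 4.3 Analysis

**Lemma 5.** *Up to negligible terms, $\Delta+\sum_Ws_W=O(\delta)\Xi$.*

*Proof.* Rich parts have total ν-mass $O(\delta)\Gamma$. Skipped parts have total mass at most $2X$. We can therefore afford a loss of $O(\delta L)$ after each rich part of mass at least δL, and of $O(\delta^2L)$ at each skipped part. This covers the tails of skipped parts and the non-negligible $s_W$.

Apart from mass $O(\eta\rho)$, the tail of a window consists of visible uses and of scales that lie in a long reach with probability at least $\delta^4$. These have total mass at most $Z^*+P^*/\delta^4$. Each lies in such a tail with probability $O(1/R)$.

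Now consider the other uses in windows. All are fresh in the first window. In a later window $[a,b)$, (4) shows the following.

- If $z_u<\eta^2\rho$ and $u$ is farther than $z_u$ from $a$, then $u$ is fresh, because $s\ge\eta L$. So the dropped invisible uses are negligible.
- If $z_u\ge L/\delta^3$, then $u$ is kept.
- If $z_u\le\delta^3L/2$ and $u$ is more than $z_u$ beyond $a_2$, then $u$ is fresh. Indeed, $\mathrm{cap}_i\ge\frac12\delta^3L\,q_i(T_{a_2})$ in both cases of step 3, since $\mu_{a_1}=O(\rho/\delta)$.

For a given use, the intermediate range of $z_u$ occurs for $O(1)$ values of $h$. In a regular window, the remaining exceptions lie within $O(\delta L)$ after a cut, which has probability $O(\delta)$. In the other windows, they are among the affordable losses. □

**Lemma 6.** *Up to negligible terms, $X\le\Gamma+O(\delta)\Xi$.*

*Proof.* Give a kept use in a window $[a,b)$ the charge

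$$\chi_u=c_i^b(t_u)+\psi_{ib}+\lambda_{ib}+e_i.$$

Then $r_u-n_u\le(1+O(\delta))\chi_u$. This holds by definition for fresh uses, and by (2) for the others.

Give a kept use of scale $j$ in a skipped part $F$ ending at $b$ the charge $c_i^b(t_u)+\psi_{ib}+\lambda_{ij}$. By (1) and (2), the same bound holds up to a total error of $25\mu(F)=O(\delta)\nu(F)$.

Each item is used at most once. Hence the expected total charge is at most

$$(1+\delta)\sum_y(\bar p_y+\eta)\mu_y+\sum_{y\text{ in no window}}\mu_y+\sum_W\sum_ie_i+E_1.$$

Here $E_1$ is the expected sum of the differences $\lambda_{ia}-\lambda_{ib}$ that are smaller than $\theta q_i(T_a)$. It ranges over windows $[a,b)$ and items kept in earlier parts.

By (3), the term of $W$ in Γ is at least $p_W\mu(W)+(1-O(\delta))\sum_ie_i$. By (6), the total charge is therefore at most $(1+O(\delta))\Gamma+E_1+2E_2$ plus a negligible term, where

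$$E_2=\sum_W\sum_{y\in W}(\bar p_y-p_W)\mu_y.$$

By (6), a window contributes $O(\delta^2L)$ to $E_1+E_2$, and the first window contributes nothing. This is affordable for irregular windows. It remains to treat the regular ones.

For $E_2$, consider a long reach of mass $d$, and evaluate $L$ at its end. The reach contributes only if it contains a cut, which has probability $O(d/L)$ when $d\le L$. It meets at most two later windows that it does not pass. By (5), it contributes $O(\min\{d,L\}/\delta)$ to each. Its expected contribution is therefore $O(d/\delta)\min\{d/L,L/d\}$. Averaging over $h$ gives $O(\delta^3d)$, and so the total is $O(\delta^3)P^*$.

For $E_1$, the acceptance rule implies that a positive difference $\lambda_{ia}-\lambda_{ib}$ exceeds $\delta\lambda_{ib}$. A cut at $a_0$ therefore contributes at most

$$\lambda_{ia_1}\mathbb 1\big[\lambda_{ia_1}\le O(\delta^{-3})L(a_0)q_i(T_{a_0})\big]$$

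for item $i$. The scale $a_1$ depends only on $a_0$, and not on $h$. Multiply by the cut probability $O(\nu_{a_0}/L(a_0))$ and average over $h$. The sum is geometric, so the result is $O(\delta)\nu_{a_0}q_i(T_{a_0})$. Summing over $a_0$ and over the uses before its tail gives $O(\delta)(P^*+\eta V)$. □

For a window $W=[a,b)$, define a benchmark for its subinstance as follows. Simulate π up to time $T'_a$, conditioned on $W$ not being passed. Then follow π, making real only the uses in $W$ with $n_u>0$. Its idle time at such a use is at least $I_u/4$. Hence it is $4B$-admissible, with weights at least $\omega_u$.

Mark $a$, the scales containing a set of points spaced $\eta^2\rho(a)/4$ apart throughout $W$, and the scales of $W$ that are $2k$ before these. Let $Y$ consist of the times $T_{y+1}-T'_a$ for the marked scales $y$. Take $N$ sufficiently large in terms of η. Let $Z_W$ and $P_W$ be the resulting quantities of Theorem 3.

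**Lemma 7.** *Up to negligible terms, $Z^*+P^*=O\big(\sum_W(Z_W+P_W)+\Gamma+X+\Delta\big)$.*

*Proof.* Consider a visible use with $n_u\ge r_u/2$. If $z_u\ge\eta^2\rho$, then (4) gives a preceding marked scale $y$ with $q_u(T_y)\le r_u/(\eta^2\rho)$. If the use is visible through a narrow interval, it lies at most $4k$ scales after a marked scale. Since $V_W=O(L/\delta)$, it is $(Y,N)$-coarse in both cases. Thus $Z^*\le2\sum_WZ_W+2X+\Delta$.

Remove the last $k+2$ scales from each long reach. They are either visible or form an $O(\eta)$ fraction of the reach, so this removes at most $Z^*$ plus a negligible amount. No use of that run starts in the remaining scales.

Now measure these scales by the rewards $n_u$ rather than $r_u$. This loses at most $X+\Delta$. Discard every intersection with a window whose new mass is below $\eta^2\rho$, which is negligible. The intersections with passed windows total at most $\sum_Wp_WV_W=O(\Gamma)$. Each other intersection lies in a gap counted by $P_W$. □

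*Proof of Theorem 2.* We omit negligible terms. Theorem 3 gives

$$(1-p_W)A_W\ge\alpha\,\mathbb E\sum_{u\in W}\omega_un_u+\tfrac12\gamma_1(Z_W+P_W).$$

Also $U_0=\Gamma-\sum_Ws_W+\sum_W(1-p_W)A_W$, and $\mathrm{sc}(\pi)\le\mathbb E\sum_u\omega_un_u+X+\Delta$. Lemmas 5 and 6 now give

$$U_0-\alpha\,\mathrm{sc}(\pi)\ge\varepsilon\Gamma+\tfrac12\gamma_1\sum_W(Z_W+P_W)-O(\delta)\Xi.$$

Lemmas 5–7 give $\Xi=O\big(\Gamma+\sum_W(Z_W+P_W)\big)$. By the choice of δ, the right-hand side above is $\Omega(\gamma_1)\Xi$. By Lemma 4, this is $\Omega(\gamma_1\delta^4\kappa)V$. For small η it dominates the negligible terms, and its coefficient depends only on ε. □

## 5 Refinement Phase

This section proves Theorem 3. We call the policies that witness the attainability of α the *oracle*. By guessing a power of two, assume $1/2\le V\le1$. *Negligible* now means $O(\eta)$, with a constant that may depend on ε. We write $a\gg b$ if $b$ is chosen sufficiently small in terms of $a$ and all earlier constants.

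The main task is the following lemma, which is proved in Sections 5.2–5.4.

**Lemma 8.** *Under the hypotheses of Theorem 3, some polynomial-time policy earns at least $\alpha\,\mathrm{sc}(\pi)+\gamma_2Z-O(\eta)$, where $\gamma_2=\alpha_0/(2K)$.*

### 5.1 Gain from Gaps

*Proof of Theorem 3 from Lemma 8.* Order the expected reward of π by time and cut it into cells of mass $\ell\le\eta/N$. Call the first ηℓ of each cell its *guard*.

Let ℓ range over $\lceil\eta^{-2}\rceil$ successive powers of 1/2. For a gap of mass $d$, the values $\ell\le d/\eta$ sum to at most $2d/\eta$. Hence some ℓ satisfies

$$\ell\cdot\mathbb E[\text{number of gaps of mass at least }\eta\ell]\le2\eta. \tag{7}$$

For cell $j$, round the end time of its guard up to a power of two $y_j$. Round the end time of the cell down to a power of two $z_j$. Add these times and their unrounded values to $Y$, obtaining $Y'$. Take $N'\ge N$ with $|Y'|\le\eta N'$. Let $Z'\ge Z$ be the reward of the $(Y',N')$-coarse uses.

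Keep the uses that are neither coarse nor in a guard. A kept use in cell $j$ has $2y_j\le t_u<z_j$ and $r_u\le q_u(y_j)/N'$.

Let $p_j$ be the probability that cell $j$ has no kept use. Working backward, define

$$c_i^j(t)=\sum_{j'>j}v_{j'}\Pr[t+S_i>y_{j'}],$$

$$n_j=\mathbb E\sum_{u\text{ kept in }j}\omega_u\big(r_u-c_u^j(t_u)\big)^+,\qquad v_j=\frac{\alpha n_j}{1-(1-\varepsilon/2)p_j}.$$

Round each $v_j$ down to a multiple of ηℓ, at negligible total cost. Note that $v_j\le2\ell/\varepsilon$. There are polynomially many choices of all the $y_j,z_j,v_j$, so the policy can guess them.

If the time is at most $y_j$, the policy runs the oracle on $[y_j,z_j]$ with rewards $\min\{(r_i-c_i^j)^+,\,q_i(y_j)/N'\}$. Whether π has a kept use in cell $j$ can be decided by simulation before any real use in that cell. Conditioning on this event gives a $2B$-admissible benchmark. So the oracle earns at least $\alpha n_j/(1-p_j)\ge v_j$.

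By backward induction, the policy earns $\sum_jv_j$, less the rewards of calls to items already used. By (1), those calls cost at most $2/N'$ per cell.

Put $P'=\sum_jp_jv_j$. Suppose that an earlier kept use ends after $y_j$ and that cell $j$ nevertheless has a kept use. Then a gap contains the guard of cell $j$ and ends in that cell. By (7), the expected total of the costs $c_u^j$ is therefore at most $P'+O(\eta)$. It follows that

$$\sum_jv_j\ge\alpha\,\mathrm{sc}(\pi)-Z'+\tfrac\varepsilon2P'-O(\eta).$$

A gap of mass at least $V/N$ consists of whole cells, apart from mass 2ℓ. Since $\omega_u\ge1/2$, we get

$$P'\ge\alpha\sum_jp_jn_j-O(\eta)\ge\alpha\big(\tfrac12(P-Z')-P'\big)-O(\eta).$$

So the policy earns at least $\alpha\,\mathrm{sc}(\pi)-2Z'+\varepsilon\alpha_0P/8-O(\eta)$. Lemma 8 gives another policy, which earns $\alpha\,\mathrm{sc}(\pi)+\gamma_2Z'-O(\eta)$. Averaging the two bounds with weights proportional to $\gamma_2/4$ and 1 shows that the better policy satisfies the theorem. □

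### 5.2 An Auxiliary Problem

**Weights.** Cut the reward axis into ranges $(l,w]$ with $w/l=\eta^{-\lceil1/\eta\rceil}$, ignoring rewards below $\eta/n$. Replace an item by one copy for each range. The copy has *weight* $w$. Its reward is $\min\{r_i(t),w\}-l$ when $r_i(t)\ge l/\eta$, and zero otherwise.

A policy for the copies can be implemented by using the real item for the first copy and simulating the later ones. Nothing is lost, because the rewards telescope. Conversely, for one of $\lceil1/\eta\rceil$ shifts of the ranges, π loses $O(\eta)$ by using the copy whose range contains $r_u$.

Now every positive reward of item $i$ is within a constant factor of $w_i$. For a large constant $D$, stopping π before its total weight exceeds $D$ has negligible cost.

We use constants $\eta\gg1/D\gg x\gg1/M\gg\cdots\gg x'$. The omitted constants are introduced below, and none depends on $x'$. Both $x$ and $x'$ are powers of 1/2. An item is *big* if $w_i\ge x$, and *small* if $w_i<x'$.

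**Rounded sizes.** For a small item, choose $\sigma_i$ with $q_i(\sigma_i)=Mw_i$, or put $\sigma_i=0$ if $\Pr[S_i>0]\le Mw_i$. Obtain $\hat S_i$ by rounding sizes below $\sigma_i$ to 0 or $\sigma_i$ without bias. Thus the item *jumps* with probability exactly $Mw_i$, where jumps of size zero are allowed. Otherwise $\hat S_i=0$.

If $q_i(I)\le w_i/x$, then $\sigma_i\le I/(xM)$ and $\mathrm{Var}(S_i-\hat S_i)\le I^2w_i/(x^2M)$. Consider an adaptive sequence of such items, with nondecreasing $I$ and total weight at most $2D$. Apply Doob's inequality to $\sum(S_i-\hat S_i)/I$ and sum by parts. Except with probability $O(D/(x^2M))$,

$$\Big|\sum(S_i-\hat S_i)\Big|\le I/4\quad\text{at all times}. \tag{8}$$

**The model.** The auxiliary problem keeps the time $t$, the idle time $I$, and a *clock* that may not exceed $D$. Initially $t=I=2$ and the clock is zero. Let $I^x$ be the idle time at the moment when the clock last reached or passed a new multiple of $x$. Define $I^{x'}$ likewise.

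A policy may idle, *delay* (advance $t$ but not $I$), advance the clock, or discard an item. It may also make three kinds of uses. Each advances the clock by $w_i$.

- A *big use* of a big item earns $r_i(t)$ and takes time $S_i$.
- A small item is *active* if $q_i(I^x)\le w_i/x$. A *pooled use* of it earns $r_i(t)$ and takes time $\hat S_i$.
- A small item with $q_i(I^{x'})>w_i/x'$ may have a *fine use*. This takes time $S_i$ and earns $\alpha(1-J'/2K)\,r_i(t)$. Here $J'=\sum\min\{1,S_v/(2BI)\}$ over the fine uses in the last $x$ units of the clock, and $J'\le K$ is required.

An active item stays active and can never have a later fine use. We restrict the amounts in all moves to a sufficiently fine finite grid.

Let $\mathcal V(X)\in[0,D]$ be the optimal value from state $X$, and let $X+s$ denote $X$ after a delay of $s$. An earlier state can imitate a later one by idling, delaying, advancing the clock and discarding. Hence **$\mathcal V(X+s)$ is nonincreasing both in $s$ and along every run.**

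**Lemma 9.** *For one of constantly many pairs $(x,x')$, the auxiliary optimum is at least $\alpha\,\mathrm{sc}(\pi)+\gamma_2Z-O(\eta)$.*

*Proof.* Run the clock along π, and let $I$ be half of the idle time of π. Each of the properties $w_i\ge x$ and $q_i(I^x)\le w_i/x$ stays true as $x$ decreases. Take a rapidly decreasing sequence of $\lceil1/\eta\rceil+1$ values. For some consecutive $x,x'$, the uses at which either property changes have reward $O(\eta)$. Replace these by delays and clock advances.

Every other use is big, pooled or fine, and $J'\le J_u$. At a pooled use, sample $S_i$ given $\hat S_i$ in order to continue following π. By (8), the auxiliary time is at most the time of π, except with negligible probability.

It remains to find the gain on coarse uses. By (1), all but a negligible part of them satisfy $q_u(y)\le N''r_u$ for some $y\in Y$ with $y\le t_u$, where $N''=O(N^2/\eta)$.

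For each $y$, consider the moment when π reaches time $y$ and the moment when its idle time reaches $y/(2B)$. Ignore the small uses within $2x$ clock units after either moment.

If a remaining small use comes after the second moment, it is pooled. Otherwise, the uses started before $y$ have total size at least $y/2>BI_u$. They contribute at least 1 to $J_u$ and nothing to $J'$. So each remaining coarse use gains a fraction at least $\min\{\varepsilon,\alpha/(2K)\}\ge\gamma_2$ of its reward. □

### 5.3 Batching the Pooled Uses

Take an integer $Q$ with $1/M\gg1/Q$. Divide the distribution of the jump size of $i$ into $Q$ equally likely slices. Let $s_{ij}$ be the upper end of slice $j$. In state $X$, item $i$ has the following *indicators*:

- $r_i(t)\ge lw_i/Q$, of value $1/Q$, for $l=1,\dots,Q$;
- $\mathcal V(X+s_{ij})\ge l/Q$, of value $M/Q^2$, for $j=1,\dots,Q$ and $l=1,\dots,DQ$.

Let $k$ now denote their number. For each indicator, the items switch off one after another in a fixed computable order, and they never switch on again. Put

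$$g_i(X)=r_i(t)/w_i+M\,\mathbb E[\mathcal V(X+\hat S_i)\mid i\text{ jumps}].$$

This exceeds the total value of the indicators that are on by at most $O(MD/Q)$.

Add two more orders on the small items: by index, and by the idle time needed to become active. A *box* is an intersection of intervals in these $k+2$ orders.

A *request* of size $m$ names a box $\mathcal B$ of active items and a *witness*, which is a subset of $\mathcal B$ of weight at least $m$. It earns $m\min_{i\in\mathcal B}r_i(t)/w_i$. With probability $mM$ it *jumps*, causing a delay of $\max_{i\in\mathcal B}s_{ij}$ for a uniformly random $j$.

**Lemma 10.** *For a constant $m$, there is a process with no pooled uses and at most $2D/m$ requests of size $m$ that earns the auxiliary optimum up to $O(\eta)$. Its witnesses are disjoint from each other and from its fine uses. The weights of its boxes are bounded by a constant independent of $x'$.*

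*Proof.* In each state, follow an optimal auxiliary policy that never discards. When it prescribes a pooled use of $i$, make a *call* instead: discard $i$ and advance the clock by $w_i$. If $X$ is the resulting state, the Bellman equation shows that the call lowers $\mathcal V$ by $w_i(g_i(X)-M\mathcal V(X))$.

Suppose that a set $O$ of indicators is on throughout the box of a request. We call $O$ its *tag*. In state $X$, the request raises the expected sum of reward and $\mathcal V$ by at least $m(\mathrm{value}(O)-M\mathcal V(X))$.

We will arrange two properties, with $\mathbb E[e]\le\eta/(MD)$.

1. Apart from total weight $e$ on each side, calls are matched by weight to requests whose tags contain their on-indicators.
2. At all times, the cumulative weights of calls and requests differ by at most $e$.

The first property balances the terms $g_i$ against the values of the tags. Since $\mathcal V$ is monotone along the run, the second bounds the imbalance of the terms $M\mathcal V(X)$ by $2eMD$, using summation by parts. So these properties suffice. Choose

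$$1/Q\gg1/L\gg\beta\gg z_{k-1}\gg\cdots\gg z_0\gg m.$$

*Reserves and groups.* Suppose that an ungrouped item with on-set $O$ is about to be called. Consider the active, unused, ungrouped items for which all of $O$ is on.

If their weight is less than $L$, make them a new *group*. For each $O$, this happens at most once per value of $I^x$. So there are at most $2^k(D/x+1)$ groups.

Otherwise, match the call to a *reserve* request with tag $O$. If no such request has room left, first make one and then consult the optimal policy again. To make it, split the items under consideration into $\Omega(L/m)$ index intervals of weight about $m$. A policy can imitate the pooled use of a missing item, losing only its reward. Hence discarding a suitable one of these intervals lowers $\mathcal V$ by $O(mD/L)$. Discard it and use it as the witness. The total cost is $O(D^2/L)$.

*Classes within a group.* For each indicator and each $h<k$, partition its order on the group into $O(L/(\beta z_h))$ intervals of weight at most $\beta z_h$. Make these partitions coarser as $h$ grows, and trivial at $h=k$. An interval is *near* if the items of the group that precede it and are still on weigh less than $z_h$.

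Every item starts at stage 0. If, at stage $h$, its level-$h$ interval for some unflagged indicator is near, it flags the least such indicator and advances one stage. Its *class* consists of its stage, its flagged set, and its intervals at that level. Classes only merge. All unflagged indicators are on throughout a class. The number $n_h$ of possible stage-$h$ classes does not depend on $z_{h-1}$.

Split each stage-0 class into packets of weight between $m$ and $m+x'$, leaving a remainder of weight less than $m$. Issue one *ticket* per packet. The on-set of a ticket is the union of the on-sets in its stage-0 class.

Calls to a stage-0 class are charged to its tickets in turn, with weight about $m$ per ticket. A ticket is *opened* just before its first call, after which the optimal policy is consulted again. An unopened ticket is *fragile* if its on-set contains a flagged indicator. In a stage-$h$ class, the fragile tickets weigh $O(z_{h-1})$, because they lie in near intervals that are not yet entirely off.

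Each unopened ticket holds a packet of its current class, initially its own. To *spend* a packet is to make a request with that packet as witness. Except for tickets that are *written off*, we maintain two invariants:

- A fragile ticket holds a spent packet.
- The tag of a spent packet contains the on-set of its holder.

When a ticket that is not written off is opened, spend its packet if it is still unspent, with the ticket's on-set as the tag. This is possible because the ticket is then not fragile.

Suppose that a ticket with an unspent packet becomes fragile, in class $c$ and with on-set $O$. If a non-fragile ticket holds a spent packet labeled $(c,O)$, swap the two packets. Otherwise, if all of $O$ is on for its packet, spend the packet with tag $O$ and label $(c,O)$. Otherwise, write the ticket off. If a request jumps, also write off the fragile tickets still waiting for this treatment.

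*Bounding $e$.* A packet is labeled $(c,O)$ only when all held packets with that label are held by fragile tickets of $c$. Hence the spent packets held by unopened tickets always weigh $O(2^k\sum_hn_hz_{h-1})$ per group.

Suppose that a ticket is written off because an indicator of $O$ is off for its packet. Let $h$ be its stage before the last move. The common level-$h$ interval of ticket and packet was not near, and it is now partly on and partly off. So weight at least $z_h$ switched off in one move. For each indicator and level, this happens at most $L/z_h$ times, and each time it affects one interval. Including the formation of the group, these write-offs weigh $O(k^2\beta L)$ per group.

The expected number of jumps is at most $2MD$, and each writes off weight $O(kz_{k-1})$ per group. Remainders and partly filled requests contribute $O(m)$ per stage-0 class or reserve tag, plus $O(x')$ per packet. The order of the constants makes the sum of all these terms as small as required. It also bounds the total size of the requests by $2D$.

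Finally, the box for a group packet is the box that defined the group, intersected with the conditions of the tag. The box for a reserve is defined by activity, its tag and its index interval. Apart from items that are grouped, used or discarded, such a box weighs at most $2m$. So all boxes have bounded weight. □

### 5.4 Following the Process in Polynomial Time

Call the process of Lemma 10 the *guide*. We define a decision problem with polynomially many actions and a constant horizon, and show that some strategy in it nearly matches the guide. The guide is needed only in the analysis.

**Actions.** A *grid* is given by constantly many cuts in each of the $k+2$ orders. It partitions the small items into *cells*.

Let $\mathcal T$ consist of the sums of at most $K+1$ possible item sizes and one number $l2^j$. Here $l$ is an integer bounded by a large constant, and $2^j$ lies between a small constant and the last deadline. This set has polynomial size. The actions are as follows.

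(a) Use one big item.

(b) Choose a grid and a multiple of $x'$ for each cell. From each cell, use a maximal initial set of unused items that fits within this weight.

(c) Choose a grid, a deadline $\tau\in\mathcal T$, and constantly many thresholds $\theta\ge\tau$ in $\mathcal T$. Choose nonnegative prices $y$ from a fixed finite set. Measuring time from now, apply the oracle to the unused small items with rewards

$$\Big(r_i(t)-y_{\mathrm{cell}(i)}w_i-\sum_\theta y_\theta\Pr[t+S_i>\theta]\Big)^+\quad\text{for }t\le\tau,$$

and zero later. Uses with zero reward are simulated. Divide its run into *pieces* according to cumulative weight, with $b/\delta$ per piece. The constants $b$ and δ are fixed below. Choose an index $j$. Simulate the oracle, with polynomially many attempts, until it reaches piece $j$, and execute only that piece. The *length* of the action is the time at which its last use ends.

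**Lemma 11.** *Let $\pi'$ be a benchmark on the unused small items that is $B'$-admissible for a constant $B'$. Suppose that it uses weight at most $2b$ and starts all its uses by τ. Fix a grid and thresholds. Up to any constant additive tolerance, there is a random action of type (c) such that:*

- *it earns at least $(1-O(\delta))\,\alpha\,\mathrm{sc}(\pi')$;*
- *its expected weight in each cell, and the probability that its length exceeds each threshold, are at most $1-2\delta$ times those of $\pi'$.*

*It does nothing with probability at least $2\delta$, and it always uses weight at most $2b/\delta$.*

*Proof.* Let $c$ be the vector of expected cell weights and threshold probabilities of a policy. Only a last use can cross a threshold. So for every price vector $y$, the oracle satisfies

$$\mathbb E[\text{reward}]-y\cdot c\ge\alpha\,\mathrm{sc}(\pi')-y\cdot c(\pi').$$

Apply the minimax theorem with $y$ in a large cube, using the oracle at a fine net of the cube. Expected rewards are at most 1. We obtain a mixture with reward at least $\alpha\,\mathrm{sc}(\pi')$ and with $c\le c(\pi')$, up to the tolerance.

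This mixture reaches at most $1+3\delta$ pieces in expectation. Select each piece with probability $(1-2\delta)/(1+3\delta)$ times the probability of reaching it. Pieces reached with inverse-polynomially small probability can be ignored. □

Choose new constants

$$m\gg\delta\gg a\gg\chi\gg b\gg a'\gg x',$$

and put $N_1=\lceil2D/(\delta^2b)\rceil$. The tolerances in Lemma 11 are much smaller than $a'$.

**Choice of $a$ and $a'$.** An item joins the *core* when its conditional probability of lying in some box of the guide first reaches $\delta^6$. By the maximal inequality and Lemma 10, the expected weight of the core is bounded by a constant independent of $a$.

Associate the following clock ages with a fine use $u$:

- the clock elapsed since its item joined the core, if it has joined;
- the ages in $[2x',x]$ of earlier fine uses whose size exceeds $2BI^{x'}$, where $I^{x'}$ is taken at $u$.

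The condition $J'\le K$, applied at the last of those earlier uses, shows that there are at most $K+2$ ages in total. Among constantly many disjoint bands $[a',a]$, we can therefore choose one such that the fine uses with an age in the band have expected weight at most $\delta^7$. Call these uses *exceptional*.

**Rounds.** We divide the moves of the guide, other than requests and big uses, into rounds. A *stretch* lasts until the clock has advanced by $b$, or until the next move is a request, a big use, or the end.

During a stretch, let $e$ be $I/(8N_1)$ plus the sizes of its fine uses so far. Since $J'\le K$, rounding $e$ up to $\mathcal T$ adds at most $I/(8N_1)$. Let τ be the least value such that the rounded $e$ at the end of the stretch is at most τ with conditional probability at least δ.

The *round* ends with the stretch, or as soon as $e>\tau$. Let ℓ be the rounded $e$ at that point. A new stretch begins with each round. Each round completes its stretch with probability at least δ, and at most $2D/b$ stretches are completed. So stopping after $N_1$ rounds costs at most $\delta D$.

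Group the rounds into *epochs*. A new epoch begins at the first round boundary after the clock has advanced by $a/2$. Each request forms an epoch of its own. There are $O(D/a)$ epochs.

At the start of an epoch, refine the previous epoch's grid so that each cell is split by a future box with conditional probability at most χ. Quantiles of the future box boundaries give such a grid, of size bounded in terms of χ.

**Following a round.** Define $\pi'$ by following the guide, with total idle time $I/(8N_1)$ and without the delays. Simulate the following fine uses:

- the exceptional ones;
- those in the first $a'$ clock units of the round;
- those whose items our strategy has already used.

Call the remaining fine uses *matched*. The benchmark $\pi'$ is $16BN_1$-admissible, with weights at least $1-J'/2K$. Apply Lemma 11 with a much finer grid, built like an epoch grid at the start of the round.

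For the thresholds, take quantiles $\theta_j$ of ℓ with upper tail $(1-\delta)^j$, for $1\le j\le j_1$. Thus $\theta_1=\tau$. Take $j_1$ with $(1-\delta)^{j_1}\le\delta/N_1$.

Breaking ties randomly, these quantiles divide the outcomes of the round into bins $j=0,1,\dots$ of probability $\delta(1-\delta)^j$. In bin $j$, for $1\le j\le j_1$, we have $\ell\ge\theta_j$. Our length exceeds $\theta_j$ with probability at most $(1-\delta)^{j+1}$. We can therefore couple our action with the bin so that we do nothing in bin 0 and have length at most $\theta_j$ in bin $j\le j_1$. Higher bins are a negligible failure.

Given the bin, sample the guide's round independently of our outcome. This preserves the law of the guide.

We follow a big use by using the same item. Requests are treated below.

**Fine uses lost to earlier actions.** Our actions for requests will use only active items, so they never conflict with later fine uses. Consider a non-exceptional fine use $u$, beyond the first $a'$ units of its round, whose item $i$ we used in an earlier round.

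First suppose that all the guide's fine sizes in that round are at most $2BI^{x'}$, where $I^{x'}$ is taken at $u$. Then that round has $\theta_j\le\ell=O(KB)I^{x'}$, where $j$ is its bin. Hence

$$w_i<x'q_i(I^{x'})\le O(KBx')\,q_i(\theta_j).$$

By (1), these conflicts have total expected weight $O(KBx'N_1j_1)$.

Otherwise, that round has a larger fine size. Its age exceeds $a$, because $u$ is not exceptional. So this size still exceeded $2BI$ after $a/2$ clock units. Since $J'\le K$, only $O(KD/a)$ fine uses have this property. In each of their rounds we use weight at most $2b/\delta$. Both losses are negligible.

**Following a request.** Regard each small item as a set of equal atoms with total weight $w_i$. An atom is *claimed* once it appears in a witness or in a matched use.

Between epochs, we maintain a partial injection Φ from the unclaimed atoms to the atoms that we have not used. It is the identity on unclaimed atoms that we have not used. An atom that we used in some epoch is mapped, if at all, into its cell in that epoch's grid.

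For an epoch of rounds, let the *target* be the set of its matched atoms. For a request with box $\mathcal B$ and witness $W$, let the target be $\Phi(W)\cap\mathcal B$, trimmed to weight at most $m$. In the latter case, take action (b) with the cell weights of the target, rounded down. The epoch grid does not split $\mathcal B$, so this action uses only items of $\mathcal B$.

After an epoch, remove the newly claimed atoms from the domain of Φ. Redirect each image that we have just used to a distinct unused target atom in the same cell, if one remains. The grids are nested, so this preserves the invariant.

Redirection fails only for the amount by which our weight in a cell exceeds the target's. For a request, this amount is zero. Over the rounds of an epoch, the difference is a supermartingale up to the tolerances, with increments $O(b/\delta)$. Its expected positive part is $O(\sqrt{N_1}\,b/\delta)$. Since $\chi\gg b$, this is negligible even when summed over all cells and epochs.

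The only other reason for a request to fall short is a *spoiled* atom. This is an atom that we used in some epoch and that lies in a later box splitting its cell from that epoch. Our actions for requests spoil expected weight at most $2D\chi$.

For a round, let $d_i$ be the conditional probability, at its start, that a later box contains $i$ and splits its epoch cell. Bins of probability less than $\delta^5$ have total probability at most $\delta^4$. The expected number of rounds is at most $2D/(\delta b)$, so in such bins we use total expected weight $O(D\delta^2)$. In the other bins, conditional independence shows that an item we use is spoiled with probability at most $d_i/\delta^5$.

The numbers $d_i$ are nearly constant on the cells of the round's finer grid. By Lemma 11, it is therefore enough to bound $\mathbb E\sum w_id_i$ over the matched uses. There are three cases.

- Uses with $d_i<\delta^6$ contribute at most $\delta^6D$.
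- If $d_i\ge\delta^6$, the item is already in the core. If it joined during the current epoch, its age lies in $[a',a]$. The use is then exceptional, and so it is not matched.
- An item that is in the core at the start of the epoch reaches $d_i\ge\delta^6$ during the epoch with probability at most $\chi/\delta^6$, by the maximal inequality. Since $a\gg\chi$, these items contribute at most $\delta^6$ in total.

The expected spoiled weight is thus $O(\delta D)$. So we fill all requests, up to a negligible total weight.

**Time.** In our action for a request, item $i$ jumps with probability $Mw_i$, and its size in slice $j$ is at most $s_{ij}$. Except with probability $O(m^2M^2)$, the total rounded size can therefore be coupled to be at most the guide's delay. Over all requests, the failure probability is $O(DmM^2)$. Giving up the rewards of the requests that jump costs $O(DmM)$.

The length of our action in a round is at most ℓ. So, over all rounds, our lengths exceed the guide's fine sizes by at most $I/4$. By (8), the rounding of sizes adds at most another $I/4$.

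Consequently, our real time between actions is at most $t-I/2$, where $t$ and $I$ are the guide's. Each matched use of $\pi'$, and each use we make for a request that does not jump, therefore starts no later than its counterpart in the guide. Our strategy earns the guide's value up to $O(\eta)$.

*Proof of Lemma 8.* By Lemmas 9 and 10, the strategy above earns $\alpha\,\mathrm{sc}(\pi)+\gamma_2Z-O(\eta)$. It takes constantly many actions in a Markov decision process whose state is the time and the set of used items. The guide acts only as private randomness and memory. So the optimal value of this process is at least as large.

We now use the sparse-sampling theorem of Kearns, Mansour, and Ng (2002), in the following form. Consider a decision process with a constant horizon, polynomially many actions per state, polynomially bounded rewards, and transitions that can be sampled in polynomial time. Recursively estimating every action from polynomially many samples gives a polynomial-time policy within any fixed additive error of the optimum.

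Our process meets these conditions. We try all of the constantly many choices of parameters and keep the best policy. □

This completes the proofs of Theorems 3, 2 and 1. Each application of Theorem 2 makes polynomially many oracle calls on instances of polynomial size, and the number of applications depends only on ε.

## 6 Conclusion

For additive objectives with explicitly given distributions, performance-dependent costs cause no constant loss in approximability. Neither a larger budget, nor pseudo-polynomial time, nor any monotone relation between cost and reward is needed.

Our proof uses additivity throughout, and it does not determine the best ratio for the lattice-submodular objectives of Fukunaga et al. It also leaves open whether the exponent of the running time can be made independent of ε.

## References

Barak, Z., and Talgam-Cohen, I. 2026. Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042.

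Bar-Noy, A.; Bar-Yehuda, R.; Freund, A.; Naor, J.; and Schieber, B. 2001. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM* 48(5).

Bhalgat, A. 2011. A (2+ε)-approximation algorithm for the stochastic knapsack problem. Manuscript.

Bhalgat, A.; Goel, A.; and Khanna, S. 2011. Improved approximation results for stochastic knapsack problems. In *SODA*.

Carr, R., and Vempala, S. 2002. Randomized metarounding. *Random Structures and Algorithms* 20(3).

Dean, B. C.; Goemans, M. X.; and Vondrák, J. 2008. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research* 33(4).

Faenza, Y.; Segev, D.; and Zhang, L. 2020. Approximation algorithms for the generalized incremental knapsack problem. arXiv:2009.07248.

Fu, H.; Li, J.; and Xu, P. 2018. A PTAS for a class of stochastic dynamic programs. In *ICALP*.

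Fukunaga, T.; Konishi, T.; Fujita, S.; and Kawarabayashi, K. 2019. Stochastic submodular maximization with performance-dependent item costs. In *AAAI*.

Gupta, A.; Krishnaswamy, R.; Molinaro, M.; and Ravi, R. 2011. Approximation algorithms for correlated knapsacks and non-martingale bandits. In *FOCS*.

Hochbaum, D. S., and Maass, W. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32(1).

Karmarkar, N., and Karp, R. M. 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. In *FOCS*.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Li, J., and Yuan, W. 2013. Stochastic combinatorial optimization via Poisson approximation. In *STOC*.

Ma, W. 2018. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research* 43(3).

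Yang, S.; Khuller, S.; Choudhary, S.; Mitra, S.; and Mahadik, K. 2022. Correlated stochastic knapsack with a submodular objective. In *ESA*.
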